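# The Communication Cost of Leave-One-Out Influence in Decentralized Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much clients must communicate to learn the actual effect of removing each training instance and retraining. The hyper-gradient gives a first-order proxy using model-sized messages, but its error need not vanish in high dimension. We consider ridge-regularized convex generalized linear models with $d$ parameters, $N$ instances and arbitrary features with condition bound $\kappa$.

Suppose first that the loss has bounded slope and curvature and an $M$-Lipschitz second derivative, with $M\ge1$. Then one training run, $M^2\operatorname{poly}(\kappa/\epsilon)\log N$ linear solves and one broadcast of sketches give every leave-one-out prediction to additive error $\epsilon$. With one more bounded derivative, they also give every change in validation loss, to error $\epsilon$ times a data-dependent scale. For logistic regression with polylogarithmic $\kappa$ and $1/\epsilon$, two clients need only $\tilde O(d)$ bits.

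Suppose instead that the loss is piecewise smooth and its second derivative jumps, as for the Huber loss. Then every randomized protocol needs $\tilde\Omega(d^2)$ bits in the worst case at inverse-polylogarithmic accuracy, even when $N\le d$ and $\kappa\le2$. In this regime, leave-one-out predictions for the Huber loss smoothed at scale $1/M$ cost $\tilde\Theta(d\min\{M^2,d\})$ bits.

## 1 Introduction

### 1.1 Background

Terashita and Hara [1] introduced Hyper-Gradient Push (HGP), which computes hyper-gradients in decentralized federated learning (FL) by exchanging vectors instead of Hessians. They applied it to influence estimation [2], where each client asks how the validation loss would change if one of its instances were removed. They evaluated the answers by removing instances and retraining.

The result of retraining is thus the quantity of interest, and the hyper-gradient is a proxy for it. We ask whether vector communication can deliver this quantity itself, for all instances at once. There are two obstacles.

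**Approximation error.** When $d$ is comparable to $N$, removing one instance can move a prediction by a constant. The hyper-gradient then has an error that further iterations do not reduce. A Newton step is asymptotically accurate for random features [3], but not for arbitrary ones.

**Communication cost.** Retraining once per instance takes about $Nd$ numbers. For $N\approx d$, this is the Hessian-sized cost that HGP was designed to avoid.

**Table 1.** Leave-one-out predictions for two clients, with $N\le d$ and polylogarithmic $\kappa$ and $1/\epsilon$.

| | Reaches error $\epsilon$ on arbitrary features? | Bits |
|---|---|---|
| First-order or one-step proxies [1–4] | No | – |
| Retraining for each instance | Yes | $\tilde O(d^2)$ |
| **Theorem 1**, $M$-Lipschitz $\ell''$ | **Yes** | $\tilde O(M^2d)$ |
| **Theorem 2**, any protocol, worst-case loss | Required | $\tilde\Omega(d\min\{M^2,d\})$ |

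### 1.2 Our Contributions

We show that the answer depends on the smoothness of the second derivative of the loss.

- **An algorithm for smooth losses (Theorem 1).** All retrainings can be simulated locally from one shared sketch of the inverse Hessian. The features need no randomness, incoherence or small leverage. The cost is polynomial in $\kappa$, $M$ and $1/\epsilon$.
- **An unconditional lower bound (Theorem 2).** Take any piecewise smooth convex loss whose second derivative jumps. For $N\le d$ and inverse-polylogarithmic accuracy, sending the whole dataset is optimal in the worst case, up to logarithmic factors.
- **A tight interpolation (Corollary 1).** In the same regime, the two bounds match for predictions at every level of smoothing of the Huber loss.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_H^2=x^\top Hx$. The vector $z_J$ equals $z$ on the index set $J$ and zero elsewhere. The $i$-th basis vector is $e_i$. Scalar functions act on vectors entrywise. A tilde hides polylogarithmic factors in the problem parameters.

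## 2 Preliminaries

### 2.1 Decentralized Federated Learning and Influence

The clients hold $N$ instances $(a_j,y_j)\in\mathbb R^d\times\mathbb R$, divided into a training set $\mathcal T$ and a validation set $\mathcal V$. Each instance is known only to its owner. For a public loss $\ell$, the inner- and outer-costs are

$$g(x,\lambda)=\tfrac12\|x\|^2+\sum_{j\in\mathcal T}\lambda_j\,\ell(a_j^\top x-y_j),\qquad f(x)=\sum_{j\in\mathcal V}\ell(a_j^\top x-y_j).$$

Other ridge parameters reduce to this one by rescaling the features. For classification, the class sign is absorbed into $a_j$. Let $A$ be the $N\times d$ matrix with rows $a_j^\top$.

**Assumption 1.** The loss $\ell$ is convex, $\ell'$ is 1-Lipschitz, and $1+\|A\|^2\le\kappa$. When counting bits, we also assume $|y_j|\le d$ and $|\ell'(0)|\le d$.

Thus $\kappa$ bounds the condition number of training. Let $x^*$ minimize $g(\cdot,\mathbf 1)$, and let $x^{-i}$ minimize $g(\cdot,\mathbf 1-e_i)$. The *leave-one-out prediction* and the *influence* of $i\in\mathcal T$ are

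$$\pi_i=a_i^\top x^{-i},\qquad \Delta_i=f(x^{-i})-f(x^*).$$

The owner of instance $i$ must output the estimate for $i$.

### 2.2 Hyper-Gradient Computation

For twice differentiable $\ell$, define

$$t_j=a_j^\top x^*-y_j,\qquad H=I+\sum_{j\in\mathcal T}\ell''(t_j)a_ja_j^\top,\qquad p_j=a_j^\top H^{-1}\nabla f(x^*).$$

The hyper-gradient estimate of $\Delta_i$ is $\ell'(t_i)p_i$. We write $P=\max_{j\in\mathcal T}|p_j|$.

A *solve* gives every client the vector $H^{-1}b$, where $b$ is a sum of locally held vectors. This is the operation inside HGP: its averaged iterates, summed and multiplied by the step size, form the Neumann series for $H^{-1}b$.

### 2.3 Communication Model

Our algorithm uses three primitives: training, solves and broadcast. Each is available on time-varying directed networks that are strongly connected over bounded time windows, through Push-DIGing [5], HGP and flooding, respectively.

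We count bits for two clients with a permanent link. Protocols may use shared randomness, any number of rounds and unlimited local computation. A lower bound in this model also applies to the traffic across any cut of a larger network.

## 3 Estimating Leave-One-Out Influence with Vector Communication

### 3.1 Main Challenge

Consider logistic regression in one dimension, with two instances whose signed features are $3$ and $-3$. Removing either one moves its prediction by about $1.56$. The first-order estimate is $0.82$, and one Newton step gives $1.38$. Repeating this example on $d$ separate coordinates leaves both errors unchanged.

To reach arbitrary accuracy we must therefore solve $|\mathcal T|$ different nonlinear problems, each involving the data of all clients.

### 3.2 An Equivalent Stationary Condition

We separate these problems into a shared linear part and an entrywise remainder. Fix $i\in\mathcal T$ and put

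$$\rho_j(s)=\begin{cases}\ell'(t_j+s)-\ell'(t_j)-\ell''(t_j)s,& j\in\mathcal T\setminus\{i\},\\ -\ell'(t_i)-\ell''(t_i)s,& j=i,\\ 0,&j\in\mathcal V,\end{cases}$$

$$\psi_j(s)=\begin{cases}-p_j\rho_j(s),&j\in\mathcal T,\\ \ell(t_j+s)-\ell(t_j)-\ell'(t_j)s,&j\in\mathcal V.\end{cases}$$

Write $\rho(z)=(\rho_j(z_j))_j$ and $K=AH^{-1}A^\top$.

**Lemma 1.** For every $\delta\in\mathbb R^d$,

$$\nabla_x g(x^*+\delta,\mathbf 1-e_i)=H\delta+A^\top\rho(A\delta).\tag{1}$$

Consequently, $z^*=A(x^{-i}-x^*)$ satisfies $z^*=-K\rho(z^*)$, and $\Delta_i=\sum_j\psi_j(z_j^*)$.

**Remark 1.** The matrix $K$ does not depend on $i$. Moreover, $z^*$ has bounded norm, and $|\rho_j(s)|\le Ms^2$ for $j\ne i$ when $\ell''$ is $M$-Lipschitz. Hence $\rho(z^*)$ is nearly sparse even when $z^*$ is dense. It suffices to know $K$ on sparse vectors, which a small sketch provides.

### 3.3 Sketched and Decentralized Retraining

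**Assumption 2.** The function $\ell''$ is $M$-Lipschitz with $M\ge1$, and $|\ell'(t_j)|\le1$ for all $j\in\mathcal T$.

The logistic and pseudo-Huber losses satisfy this with constant $M$. For a small absolute constant $c_0$ and a large one $C_0$, set

$$\theta=c_0\epsilon\kappa^{-9},\quad k=\lceil M^2/\theta^2\rceil,\quad T=\lceil\kappa^2\ln(1/\theta)\rceil,\quad m=\lceil C_0\kappa^2\theta^{-2}(k+1)T\ln(2N)\rceil.$$

Call $j$ *heavy* if $\|a_j\|^2\ge1/k$. Since $\sum_j\|a_j\|^2\le\kappa d$, at most $\min\{N,\kappa kd\}$ instances are heavy.

> **Algorithm 1: Leave-One-Out Push**
>
> 1. Train $x^*$.
> 2. Draw $m$ independent vectors $\xi=\omega_0+\sum_{j\in\mathcal T}\sqrt{\ell''(t_j)}\,\omega_ja_j$, with standard Gaussian $\omega_0\in\mathbb R^d$ and $\omega_j\in\mathbb R$. Using $m$ solves, each client obtains its rows of $S=AH^{-1}[\xi_1,\dots,\xi_m]/\sqrt m$.
> 3. *(For influence only.)* Obtain the $p_j$ by one solve. Let $q_j=-p_j\ell'''(t_j)/2$ on $\mathcal T$ and $q_j=\ell''(t_j)/2$ on $\mathcal V$, and let $Q=\operatorname{diag}(q)$. Using $m$ more solves, each client obtains its rows of $S'=KQS$.
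> 4. For each heavy $j$, broadcast $t_j$, row $j$ of $S$, and whether $j\in\mathcal T$. For influence, also broadcast $p_j$ and row $j$ of $S'$.
> 5. For each $i\in\mathcal T$, its owner sets $r=0$ and repeats the following locally for $t=0,\dots,T$.
>    - Compute $\hat z=-SS^\top r$ at $i$ and at the heavy indices.
>    - Let $J$ consist of $i$ and the $k$ other heavy indices with largest $|\hat z_j|$, or all of them if there are fewer.
>    - If $t<T$, set $r\leftarrow(1-\kappa^{-1})r+\kappa^{-1}\rho(\hat z)_J$.
> 6. Output $\hat\pi_i=a_i^\top x^*+\hat z_i$ and $\hat\Delta_i=r^\top S'S^\top r+\sum_{j\in J}\big(\psi_j(\hat z_j)-q_j\hat z_j^2\big)$.

**Theorem 1.** Let $0<\epsilon<1$. Under Assumptions 1 and 2, with probability at least $0.9$, the following hold simultaneously for all $i\in\mathcal T$.

(a) $|\hat\pi_i-\pi_i|\le\epsilon$.

(b) If also $\ell'''$ is $M^2$-Lipschitz, then $|\hat\Delta_i-\Delta_i|\le\epsilon(1+MP)$.

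The algorithm uses one training run, at most $2m+1$ solves, and a broadcast of $O(m\min\{N,\kappa kd\})$ numbers, where $m\le M^2\operatorname{poly}(\kappa/\epsilon)\ln(2N)$. Two clients can achieve the same guarantees with

$$\tilde O\big(M^2(d+\min\{N,M^2d\})\big)\operatorname{poly}(\kappa/\epsilon)\quad\text{bits.}$$

For fixed $M$, $\kappa$ and $\epsilon$, this is $\tilde O(d)$ bits, with only polylogarithmic dependence on $N$.

## 4 When Hessian-Sized Communication Is Necessary

We now show that the factor $M^2$ cannot be avoided.

**Assumption 3.** The loss $\ell$ is convex and $\ell'$ is 1-Lipschitz. The real line is a union of finitely many closed intervals on each of which $\ell$ is $C^3$, and $\ell''$ jumps at some point.

The Huber and squared hinge losses are examples. Define the smoothed loss $\ell_M(t)=\mathbb E\,\ell(t+G/M)$ with $G\sim\mathcal N(0,1)$, and let $\ell_\infty=\ell$. The first two derivatives of the Gaussian density have $L^1$ norm below one, so

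$$|\ell_M'-\ell'|\le1/M,\qquad|\ell_M'''|\le M,\qquad|\ell_M''''|\le M^2.\tag{2}$$

**Theorem 2.** Let $\ell$ satisfy Assumption 3. There is a constant $C$ such that the following holds for all sufficiently large $d$ and all $M\in[\log^Cd,\infty]$. Consider two-client datasets for the loss $\ell_M$ that satisfy Assumption 1 with $N\le d$ and $\kappa=2$.

Suppose that on every such dataset, with probability at least $0.9$, a protocol estimates all $\pi_i$ to additive error $\log^{-C}d$. Then in the worst case it communicates at least

$$\frac{d\,\min\{M^2,d\}}{\log^Cd}\quad\text{bits.}$$

The same bound holds for estimating all $\Delta_i$ to that additive error.

Training on these datasets takes only $\tilde O(d)$ bits. So for a loss whose second derivative jumps, the leave-one-out results cost $\tilde\Omega(d)$ times as much as training.

The proof uses instances whose residuals lie at the jump. They respond to small perturbations like rectifier units, so the dataset can act as a five-layer network. Removing instance $i$ feeds $e_i$ into this network. The first layer then retrieves private strings of both clients, different for every $i$, and the other layers evaluate a function that is hard for communication.

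**Corollary 1.** Let $\ell$ be the Huber loss and $M\in[1,\infty]$. Under Assumption 1 with $N\le d$ and $\kappa=2$, and for any sufficiently large constant $C$, the two-client communication complexity of estimating all $\pi_i$ for $\ell_M$ to error $\log^{-C}d$ is

$$\tilde\Theta\big(d\min\{M^2,d\}\big).$$

Appendix D also extends the $\tilde\Omega(d^2)$ bound for predictions to the absolute, quantile and hinge losses.

## 5 Related Work

**Type of quantity to estimate.** HGP [1], influence functions [2] and the infinitesimal jackknife [6] compute derivatives with respect to data weights. Recent work sketches these derivatives for many test points [7]. Our targets are the finite changes caused by retraining.

**Conditions on the data.** Newton-type approximations have deterministic error bounds that vanish as individual instances become negligible [8]. They are consistent for random features in proportional dimension [3], and have been developed for nonsmooth losses [9] and for attribution [10]. The closest algorithm to ours is RandALO [4], which evaluates the one-step approximation through randomized linear solves. To our knowledge, no earlier method reaches a prescribed accuracy for nonquadratic losses and arbitrary features with logarithmically many solves. Theorem 2 shows that inexpensive methods for nonsmooth losses must rely on conditions on the data.

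**Communication lower bounds.** Alistarh and Korhonen [11] and Ghadiri et al. [12] bound the bits needed to solve one optimization problem. In our hard instances that task is cheap, and the cost comes from the leave-one-out problems.

**Techniques.** Sketching $K$ by random solves follows Spielman and Srivastava [13]. The sampler in Step 2 is that of Papandreou and Yuille [14], and Step 5 adapts iterative hard thresholding [15]. Our hard function is inspired by Forrelation [16] and its random-orthogonal version [17]. Its analysis uses the near-uniformity of a wide Gaussian modulo a lattice [18]. The feedforward behavior of weakly coupled energy models appears in Xie and Seung [19]. We pass from queries to communication with the lifting theorem of Chattopadhyay et al. [20].

## 6 Conclusion

For well-conditioned generalized linear models with smooth losses, the solves that produce a hyper-gradient, followed by one broadcast, also produce the results of retraining to a prescribed accuracy. When the second derivative of the loss jumps, these results need Hessian-sized communication in the worst case. For predictions with $N\le d$ at inverse-polylogarithmic accuracy, the cost between these extremes grows as $M^2$.

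## Limitation and Future Work

The power of $\kappa$ in Theorem 1 is large and has not been optimized, and we report no experiments. The broadcast reveals residuals and feature sketches, so the algorithm gives no privacy guarantee.

Theorem 2 is a worst-case result. Its datasets place many residuals at or near the jump and use real labels, which act as offsets for a classification loss. We do not prove it at constant accuracy. It concerns the individual leave-one-out results rather than their average.

## A Proof of Lemma 1

Optimality gives $x^*=-\sum_{j\in\mathcal T}\ell'(t_j)a_j$. With $z=A\delta$, the left side of (1) is therefore

$$\delta+\sum_{j\in\mathcal T\setminus\{i\}}\big(\ell'(t_j+z_j)-\ell'(t_j)\big)a_j-\ell'(t_i)a_i.$$

Adding and subtracting $\sum_{j\in\mathcal T}\ell''(t_j)z_ja_j$ gives (1).

The gradient vanishes at $\delta^*=x^{-i}-x^*$, so $\delta^*=-H^{-1}A^\top\rho(z^*)$. Hence $z^*=-K\rho(z^*)$ and

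$$\nabla f(x^*)^\top\delta^*=-\sum_{j\in\mathcal T}p_j\rho_j(z^*_j).$$

The remainder $\Delta_i-\nabla f(x^*)^\top\delta^*$ equals $\sum_{j\in\mathcal V}\psi_j(z_j^*)$. ∎

## B Proof of Theorem 1

Put $s_0=(k+1)T$, $Z=4\kappa^2$ and $\Gamma=1+MP$. In part (b), $|q_j|\le\Gamma/2$. For part (a), ignore everything involving $Q$.

### B.1 The Sketch

Each $\xi$ has covariance $H$. Thus $S=B\Omega$, where $B=AH^{-1/2}$ and $\Omega$ has independent $\mathcal N(0,1/m)$ entries. Also $K=BB^\top$ and $\|B\|^2\le\kappa$.

We use the standard Gaussian embedding bound [21, Theorem 4.6.1]. Fix a subspace of dimension at most $3s_0$, and let $0<\alpha<1$ and $m\ge Cs_0/\alpha^2$. With probability at least $1-2e^{-cm\alpha^2}$, all $u,v$ in the subspace satisfy

$$|u^\top(\Omega\Omega^\top-I)v|\le\alpha\|u\|\|v\|.$$

Apply this with $\alpha=\theta/(2\kappa)$ for each pair of nonempty index sets $I_1,I_2$ of size at most $s_0$. The subspace is spanned by $B^\top e_j$ for $j\in I_1\cup I_2$ and by $B^\top QKe_j$ for $j\in I_1$. There are at most $N^{2s_0}$ pairs. So with probability at least $0.99$, all $s_0$-sparse $v,r$ satisfy

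$$|v^\top(SS^\top-K)r|\le\theta\|v\|\|r\|,\qquad|v^\top(S'S^\top-KQK)r|\le\kappa\Gamma\theta\|v\|\|r\|,\tag{3}$$

with a factor of two to spare. This event does not depend on $i$, and we assume it from now on.

### B.2 The Local Iteration

Fix $i$. Associate with the iterate $r$ the vectors $\delta=-H^{-1}A^\top r$ and $z=A\delta=-Kr$. Strong convexity gives $\|\delta^*\|\le|\ell'(t_i)|\,\|a_i\|\le\sqrt\kappa$. Hence $\|\delta^*\|_H\le\kappa$ and $\|z^*\|\le\kappa$.

At step $t$, the vector $r$ has at most $(k+1)t\le s_0$ nonzero entries. We prove by induction that

$$\|r\|\le2Z,\qquad\|\delta-\delta^*\|_H\le\kappa(1-\kappa^{-2})^t+8\kappa^2Z^2\theta.\tag{4}$$

This holds at $t=0$. Assume it at step $t$. For small $c_0$, it gives $\|\delta\|\le3\kappa$ and $\|z\|\le Z-1$. By (3), every index set $E$ with $|E|\le k+1$ satisfies

$$\|(\hat z-z)_E\|\le2Z\theta\le1.\tag{5}$$

In particular, $\|\hat z_J\|\le Z$.

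**Coordinates outside $J$.** Let $E=\{j\notin J:|z_j|>2Z/\sqrt k\}$, so that $|E|\le k$. An index that is not heavy has $|z_j|\le3\kappa/\sqrt k$, so every $j\in E$ is heavy. Since such a $j$ was not selected, $|\hat z_j|\le Z/\sqrt k<|z_j|/2$. Thus $|z_j|\le2|z_j-\hat z_j|$ on $E$. Using (5) and the choice of $k$, we obtain

$$\|z_E\|\le4Z\theta,\qquad M|z_j|\le2Z\theta\quad\text{for }j\notin J\cup E.\tag{6}$$

**Error of one step.** Every $\rho_j$ is 1-Lipschitz, because $0\le\ell''\le1$. For $j\ne i$ we have $|\rho_j(s)|\le\min\{|s|,Ms^2\}$. Split $e=\rho(z)-\rho(\hat z)_J$ over $J$, $E$ and the remaining indices. Then (5) and (6) give

$$\|e\|\le2Z\theta+4Z\theta+2Z^2\theta\le8Z^2\theta.$$

**Contraction.** By (1), the update of $r$ changes $\delta$ to

$$\delta-\kappa^{-1}H^{-1}\nabla_xg(x^*+\delta,\mathbf 1-e_i)+\kappa^{-1}H^{-1}A^\top e.$$

The Hessian of $g(\cdot,\mathbf 1-e_i)$ lies between $\kappa^{-1}H$ and $\kappa H$ everywhere. The first two terms therefore define a map that fixes $\delta^*$ and contracts $\|\cdot\|_H$ by the factor $1-\kappa^{-2}$. The last term has $H$-norm at most $\|e\|$. This proves the second bound in (4) at step $t+1$. The first follows from $\|\rho(\hat z)_J\|\le|\ell'(t_i)|+Z\le2Z$.

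At $t=T$, (4) gives

$$\|z-z^*\|=O(\kappa^7\theta).\tag{7}$$

Since $\pi_i=a_i^\top x^*+z_i^*$, equations (5) and (7) prove (a).

### B.3 The Validation Loss

Let $\chi_j(s)=\psi_j(s)-q_js^2$. We have $|\psi_i'|\le\Gamma$. For $j\ne i$, Taylor's theorem gives

$$|\psi_j'(s)|\le\Gamma|s|,\qquad|\chi_j(s)|\le\Gamma\min\{s^2,M|s|^3\}.$$

On the ball of radius $Z$, the functions $\sum_j\psi_j$ and $\sum_j\chi_j$ are therefore $O(\Gamma Z)$-Lipschitz. By Lemma 1, (7) and $z=-Kr$,

$$\Delta_i=r^\top KQKr+\sum_j\chi_j(z_j)+O(\Gamma\kappa^9\theta).$$

Three changes turn the main terms into $\hat\Delta_i$.

- Replacing $KQK$ by $S'S^\top$ costs at most $4\kappa\Gamma Z^2\theta$, by (3).
- Replacing $z_j$ by $\hat z_j$ on $J$ costs $O(\Gamma Z^2\theta)$, by (5).
- Dropping the terms outside $J$ costs at most $\Gamma\big((4Z\theta)^2+2Z^3\theta\big)$, by (6).

The total error is $O(\Gamma\kappa^9\theta)$, which proves (b).

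### B.4 Finite Precision

Choose $c_0$ so that the errors above are at most half of those claimed. Here "poly" means a fixed polynomial in $dNM\kappa/\epsilon$, and $\zeta$ is a sufficiently high inverse power of that quantity. With probability at least $0.99$, all Gaussian draws are at most poly in absolute value. So are all transmitted numbers.

Two clients run gradient descent, exchanging rounded local gradients. After $\tilde O(\kappa)$ messages of $\tilde O(d)$ bits, they share a point $x^\circ$ whose gradient has norm at most $\zeta$. Each owner shifts its labels by at most $\zeta$ so that its residuals at $x^\circ$ are multiples of $\zeta$.

For the analysis, subtract from $g$ the linear function that makes $x^\circ$ its exact minimizer at $\lambda=\mathbf 1$. This function has slope at most $\mathrm{poly}\cdot\zeta$. By strong convexity, these changes move every $\pi_i$, $\Delta_i$ and $p_j$ by at most $\mathrm{poly}\cdot\zeta$. Lemma 1 is unaffected by a linear term. The two uses of $|\ell'(t_i)|\le1$ in B.2 have enough slack for this perturbation.

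The solves are performed to accuracy $\zeta$ in the same way, and the broadcast values are rounded. This changes the entries of $SS^\top$ and $S'S^\top$ by at most $\mathrm{poly}\cdot\zeta$, which the spare factor in (3) absorbs. Using rounded $p_j$ changes $\sum_j\psi_j(z_j^*)$ by at most $\mathrm{poly}\cdot\zeta$.

The total cost is $\tilde O(m\kappa d+m\min\{N,\kappa kd\})$ bits. ∎

## C Proof of Theorem 2

Call the clients Alice and Bob. Let $\Lambda=\lceil\log_2d\rceil$, and let $w$ be an integer with $\Lambda\le w\le d$, to be chosen later. Asymptotics are as $d\to\infty$, and constants may depend on $\ell$. Auxiliary symbols are local to this appendix.

### C.1 A Hard Query Problem

Let $k_0=\lfloor w/(200\ln w)\rfloor$. Fix an orthogonal $w\times w$ matrix $U$ all of whose $k_0\times k_0$ submatrices have norm at most $1/2$.

Such a matrix exists. For Haar-random $U$ and fixed unit vectors $u,v$, we have $\Pr(|u^\top Uv|>1/4)\le2e^{-w/32}$. Taking $1/4$-nets on all supports gives at most $(9w)^{2k_0}\le e^{w/50}$ pairs. The norm of a submatrix is at most twice its maximum over these nets.

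Define the triangle wave $\omega(s)=\operatorname{dist}(s,2\mathbb Z)$ for $|s|\le2\Lambda^2$, and $\omega(s)=0$ otherwise. A *string* $X$ consists of bits $b_{j,1},\dots,b_{j,\Lambda},c_j$ for each $j\le w$. Put

$$\tilde v_j=-\Lambda+2\Lambda\sum_{l=1}^{\Lambda}2^{-l}b_{j,l},\qquad\Phi(X)=\frac1w\big\|\omega(\Lambda U\tilde v)-c\big\|^2.$$

In the search problem $\mathcal S_R$, the input is $R$ strings and the output is $R$ bits. Bit $i$ must be $0$ if $\Phi(X_i)\le1/4$ and $1$ if $\Phi(X_i)\ge1/2$.

**Lemma 2.** For large $d$, every randomized decision tree for $\mathcal S_R$ with error at most $1/3$ has depth at least $Rk_0/10$.

*Proof.* Given a hidden bit $h$, draw a string as follows. Take $v\sim\mathcal N(0,I_w)$ and set $v'=Uv$. Let $\tilde v$ be the nearest representable vector to $v$, and let

$$c_j=h\oplus\mathbf 1\big[\operatorname{dist}(\Lambda v'_j,2\mathbb Z)>1/2\big].$$

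Let $Y$ be Gaussian with any mean and variance at least $1/2$. By its Fourier series, the density of $\Lambda Y$ modulo $2$ differs from the uniform density by a relative amount at most

$$2\sum_{l\ge1}e^{-\pi^2l^2\Lambda^2/4}\le e^{-\Lambda^2}.\tag{8}$$

**The value of $\Phi$ reveals $h$.** With probability $1-o(1)$, all entries of $v$ and $v'$ lie in $[-\Lambda,\Lambda]$. Then $\Lambda\|U\tilde v-v'\|\le2\Lambda^2\sqrt w/d=o(1)$. The numbers $\operatorname{dist}(\Lambda v'_j,2\mathbb Z)$ are independent and, by (8), nearly uniform on $[0,1]$. So $\Phi$ converges in probability to $1/12$ if $h=0$, and to $7/12$ if $h=1$.

**Few queries do not reveal $h$.** Fix a leaf of a deterministic tree of depth at most $k_0$. It constrains bits of $\tilde v_j$ for $j\in I$ and the bits $c_j$ for $j\in J$, where $|I|,|J|\le k_0$. By the choice of $U$, the covariance matrix of $\big((v_j)_{j\in I},(v'_j)_{j\in J}\big)$ has all eigenvalues at least $1/2$.

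Condition on $(v_j)_{j\in I}$ and reveal the $v'_j$, $j\in J$, one at a time. Each is conditionally Gaussian with variance at least $1/2$. By (8), the constraints on $c$ hold with conditional probability

$$2^{-|J|}(1\pm e^{-\Lambda^2})^{|J|}=2^{-|J|}(1+o(1))$$

for either value of $h$. Every leaf thus has the same probability under both values, up to a factor $1+o(1)$. So the tree guesses a uniform $h$ with probability at most $1/2+o(1)$.

**Many strings.** Draw $R$ strings independently, with uniform hidden bits. If a tree for $\mathcal S_R$ has depth below $Rk_0/10$, some string receives fewer than $k_0/10$ queries in expectation. Simulate the other strings, and stop if this one would receive more than $k_0$ queries. The resulting tree guesses its hidden bit with probability at least $2/3-1/10-o(1)$, a contradiction. ∎

Now share each input bit between Alice and Bob as the inner product modulo $2$ of two $b$-bit vectors. We use the following case of the randomized lifting theorem.

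**Lifting theorem [20].** There is a constant $c$ such that the following holds for every search problem on $L$ bits, with $L$ sufficiently large and $b=\lceil c\log L\rceil$. A public-coin protocol that solves the shared problem with $C'$ bits and error at most $1/5$ yields a randomized decision tree with error at most $1/3$ and depth $O(C'/b+1)$.

For $R\le d$ we have $b=O(\Lambda)$. By Lemma 2,

$$\text{the shared version of }\mathcal S_R\text{ needs }\Omega(Rk_0)\text{ bits.}\tag{9}$$

### C.2 A Network for $\Phi$

**Lemma 3.** Let $\sigma(s)=\beta s+\gamma|s|$ with $\beta,\gamma\ne0$. Suppose Alice and Bob share strings $X_1,\dots,X_w$. There are matrices $W_1,\dots,W_5$ with the following properties.

1. Their norms are at most one. Their dimensions are public and at most $w\Lambda^{O(1)}$.
2. $W_2,\dots,W_5$ are public, and each row of $W_1$ is known to a designated client.
3. If $h_0=e_i\in\mathbb R^w$ and $h_t=\sigma(W_th_{t-1})$, then $\|h_5\|^2=\mu\,\Phi(X_i)$. Here $\mu\in[\Lambda^{-O(1)},1]$ is public and independent of $w$.

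*Proof.* First allow norms $\Lambda^{O(1)}$. Say that a layer *holds* $v\in\mathbb R^w$ if $v/\sqrt w$ is a public linear function of that layer, of norm $\Lambda^{O(1)}$. We have

$$\sigma(s)-\sigma(-s)=2\beta s,\qquad\sigma(s)+\sigma(-s)=2\gamma|s|.$$

So if one layer holds $v$, the next can hold both $v$ and $|v|$, for $\Lambda^{O(1)}$ such vectors at once.

*Layer 1.* Arrange each client's shares in $b(\Lambda+1)$ zero-one matrices of size $w\times w$, with column $i$ belonging to $X_i$. Any such matrix $Y$ has a signing $\tilde Y$ with $\|\tilde Y\|\le8\sqrt w$. Indeed, for random signs, Hoeffding's inequality gives $\Pr(|u^\top\tilde Yv|>4\sqrt w)\le2e^{-8w}$ for unit $u,v$, and a union bound over $9^{2w}$ net pairs applies.

Use $\pm\tilde Y/\sqrt w$ as blocks of $W_1$. Since $|\tilde Ye_i|=Ye_i$, layer 1 holds all shares of $X_i$. Load the all-ones vector in the same way, and carry it through the later layers.

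*Layer 2.* Multiply corresponding shares, using $uv=(u+v-|u-v|)/2$ for bits $u,v$.

*Layer 3.* The function $\omega(s)$ is a linear combination of the functions $|s-l|$, over integers $|l|\le2\Lambda^2$, with coefficients at most one in absolute value. It equals $s\bmod2$ on $\{0,\dots,b\}$. Apply it to the sums of the products. This layer then holds all bits of $X_i$, and hence $\Lambda U\tilde v$.

*Layer 4.* Apply $\omega$ again and carry $c$. This layer holds $u=\omega(\Lambda U\tilde v)-c$.

*Layer 5.* Output $\sigma(u/\sqrt w)$ and $\sigma(-u/\sqrt w)$. The squared norm is $2(\beta^2+\gamma^2)\Phi(X_i)$.

Finally, divide all five matrices by a fixed large power of $\Lambda$. Since $\sigma$ is positively homogeneous, this only rescales the output. ∎

### C.3 Realizing the Network as a Dataset

Let $\ell''$ jump at $s_0$. Choose $s_1$ in the interior of a smooth piece with $\ell'(s_1)\ne0$, and put $\alpha=-\ell'(s_0)/\ell'(s_1)$. A *unit* with feature $a$ is the pair of instances $(a,-s_0)$ and $(\alpha a,-s_1)$. Its loss is $\Psi(a^\top x)$, where

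$$\Psi(s)=\ell(s_0+s)+\ell(s_1+\alpha s).$$

By construction, $\Psi'(0)=0$. Convexity and one-sided Taylor expansions give

$$\Psi'(s)=\sigma(s)+O(s^2),\qquad\sigma(s)=\beta s+\gamma|s|,\qquad\beta\ge|\gamma|>0.\tag{10}$$

Apply Lemma 3 to this $\sigma$, and set

$$\eta=\mu/\Lambda,\qquad\tau=\eta^{24},\qquad\nu=2\beta\eta^2.$$

A *block* has model coordinates $x=(x_0,\dots,x_5)$, with one group per layer. Its dimension is $d_0\le w\Lambda^{O(1)}$. It contains the following instances.

- **Sources.** For each $i\le w$, there are two training instances with label $-s_1$ and features $\pm\tau/\ell'(s_1)$ on the coordinate $x_{0,i}$. The one with the plus sign is *source $i$*.
- **Layers.** For each $t\ge1$ and each coordinate $j$ of $x_t$, there is a training unit with $a^\top x=\eta(W_tx_{t-1}-x_t)_j$.
- **Readout.** For each coordinate $j$ of $x_5$, there are two units with $a^\top x=\pm\eta x_{5,j}$.

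In dataset $\mathcal D_0$ the readout units are validation instances. In dataset $\mathcal D_1$ they are training instances. Bob owns the first-layer units for his rows of $W_1$, and Alice owns everything else. Both can build their data without communication.

Choose $w=\lfloor\min\{M^2,d\}/\Lambda^{C_1}\rfloor$, with $C_1$ large enough that

$$6d_0\le d,\qquad\sqrt{d_0}/M\le\tau^2.\tag{11}$$

This is possible because $\tau$ does not depend on $w$. If the constant $C$ in the theorem is large enough, then $w\ge\Lambda$.

Use $\lfloor d/(6d_0)\rfloor$ blocks on disjoint coordinates, each with its own $w$ strings. A block has at most $6d_0$ instances, so $N\le d$. Also $\|A\|=O(\eta)\le1$. The total number $R$ of strings satisfies $d/\Lambda^{O(1)}\le R\le d$. The objectives separate over blocks, so we analyze one block.

**Reduction to a homogeneous problem.** Let $\Sigma(s)=s\sigma(s)/2$, a convex function with derivative $\sigma$. Fix source $i$. For $e\in\{0,1\}$, let $\xi^e$ minimize

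$$E_e(\xi)=\tfrac12\|\xi\|^2+\eta^2\sum_{t=1}^5\sum_j\Sigma\big((W_t\xi_{t-1}-\xi_t)_j\big)+\tfrac{e\nu}2\|\xi_5\|^2-\xi_{0,i}.$$

Strong convexity gives $\|\xi^e\|\le1$.

Remove source $i$ from $\mathcal D_e$. By (10), the training gradient for the loss $\ell$ at $\tau\xi^e$ is $\tau\nabla E_e(\xi^e)+O(\tau^2)=O(\tau^2)$. Replacing $\ell$ by $\ell_M$ changes the gradient by $O(\sqrt{d_0}/M)=O(\tau^2)$, by (2) and (11). Without the removal, the gradient at zero is $O(\tau^2)$ for the same reason. Strong convexity now gives, on this block,

$$x^{-i}=\tau\xi^e+O(\tau^2),\qquad x^*=O(\tau^2).\tag{12}$$

**The minimizer evaluates the network.** Write $\xi=\xi^0$. Its stationary conditions are $\xi_0=e_i+O(\eta^2)$ and, for $t\ge1$,

$$\xi_t=\eta^2\sigma(W_t\xi_{t-1}-\xi_t)-\eta^2W_{t+1}^\top\sigma(W_{t+1}\xi_t-\xi_{t+1}),$$

with the last term absent for $t=5$. Since $\sigma$ is Lipschitz and $\eta=o(1)$, induction downward from $t=5$ gives $\|\xi_t\|=O(\eta^2\|\xi_{t-1}\|)$. Substituting this back yields

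$$\xi_t=\eta^2\sigma(W_t\xi_{t-1})+O(\eta^{2t+2}).$$

Induction upward then gives $\xi_t=\eta^{2t}(h_t+O(\eta^2))$. By Lemma 3 and $\eta^2=o(\mu)$,

$$\|\xi_5^0\|^2=\eta^{20}\mu\big(\Phi(X_i)+o(1)\big).\tag{13}$$

### C.4 Reading Off $\Phi$

**From the influence.** In $\mathcal D_0$, consider the validation loss of the block on a ball of radius $O(\tau)$. By (2), (10) and (11), its gradient is $(0,\dots,0,\nu x_5)+O(\tau^2)$. Hence (12) gives

$$\Delta_i=\tfrac12\tau^2\big(\nu\|\xi_5^0\|^2+O(\tau)\big).\tag{14}$$

**From the predictions.** The function $E_e(\xi)+\xi_{0,i}$ is positively homogeneous of degree two. Euler's identity therefore gives $\min E_e=-\xi^e_{0,i}/2$. Moreover,

$$\frac{\nu}{2(1+\nu)}\|\xi_5^0\|^2\le\min E_1-\min E_0\le\frac\nu2\|\xi_5^0\|^2.$$

The upper bound follows by evaluating $E_1$ at $\xi^0$. For the lower bound, use $E_0(\xi)\ge\min E_0+\frac12\|\xi_5-\xi_5^0\|^2$, add $\frac\nu2\|\xi_5\|^2$, and minimize over $\xi_5$.

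Let $\pi_i^e$ be the leave-one-out prediction of source $i$ in $\mathcal D_e$. By (12),

$$\ell'(s_1)(\pi_i^0-\pi_i^1)=\tau^2\big((1+o(1))\,\nu\|\xi_5^0\|^2+O(\tau)\big).\tag{15}$$

**Completing the reduction.** Take $C$ large enough that $\log^{-C}d\le\tau^3$. We have $\tau=o(\nu\eta^{20}\mu)$. So by (13)–(15), one run of an influence protocol, or two runs of a prediction protocol, give Alice $\Phi(X_i)+o(1)$ for all $R$ strings. This happens with probability at least $0.8$.

She thresholds these values at $3/8$ and sends the $R$ resulting bits, which solves the shared version of $\mathcal S_R$. Since $k_0\to\infty$, (9) shows that the original protocol uses

$$\Omega(Rk_0)\ge d\min\{M^2,d\}/\Lambda^{O(1)}$$

bits. The exponent here does not depend on $C$, so enlarging $C$ completes the proof. ∎

## D Consequences and Extensions

### D.1 Proof of Corollary 1

The Huber loss has $|\ell'|\le1$. By (2), Theorem 1 applies to $\ell_M$ for finite $M$ and gives $\tilde O(M^2d)$ bits. Exchanging the rounded datasets gives $\tilde O(d^2)$ bits for every $M$. By strong convexity, inverse-polynomial rounding is sufficient.

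Theorem 2 gives the lower bound once $M$ exceeds a fixed power of $\log d$. For smaller $M$, it suffices to prove $\Omega(d)$. For each $j\le d/2$, give Alice the training instance $(e_j/2,0)$ and Bob the training instance $(e_j/2,\pm1)$. The loss $\ell_M$ is even and $\ell_M'(1)\ge1/2$. Alice's $j$-th leave-one-out prediction therefore has the sign of Bob's label and magnitude at least $1/10$. She thus learns $\lfloor d/2\rfloor$ arbitrary bits of Bob's input, which requires $\Omega(d)$ bits of communication. ∎

### D.2 Nondifferentiable Losses

Let $\ell$ be the absolute, quantile or hinge loss. Its Moreau envelope

$$\bar\ell(t)=\min_s\{s^2/2+\ell(t+s)\}$$

is piecewise quadratic and satisfies Assumption 3.

Given a dataset for $\bar\ell$, append to each training instance a private feature of value one, and use the loss $\ell$. Minimizing over the new coordinates recovers the objective for $\bar\ell$. The private coordinate of a removed instance is zero, so all leave-one-out predictions are preserved. The dimension at most doubles, and $\|A\|^2$ grows by at most one.

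By Theorem 2 with $M=\infty$, estimating all leave-one-out predictions for these losses to inverse-polylogarithmic error needs $\tilde\Omega(d^2)$ bits, even when $N\le d$ and $\|A\|^2\le2$. ∎
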